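# A Short Proof of Variance Reduction for Adaptive Importance Sampling of Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm SGD-AIS of Liu, Wang, Li and So draws training examples from a mixture of the uniform distribution and a distribution proportional to previously observed gradient norms. Their main theorem states that this lowers the variance of the stochastic gradient by an explicit amount, and they prove it through an auxiliary sampling distribution. We give a direct proof, with the same stepsize range and the same constant. One application of the two-term Cauchy–Schwarz inequality shows that the saving is at least a multiple of the variance of the stored norms, minus a multiple of their mean squared error. The triangle inequality does the rest. The argument also yields a bound that needs no lower bound on the average gradient norm.**

## I. Introduction

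Consider the empirical risk minimization problem

$$\min_{\mathbf w\in\mathbb R^d}\left\{F(\mathbf w):=\frac1n\sum_{i=1}^n f_i(\mathbf w)\right\}.\tag{1}$$

Stochastic gradient descent (SGD) estimates $\nabla F$ from one randomly chosen component. The variance of the estimate is smallest when each component is drawn with probability proportional to its current gradient norm, but finding these norms costs as much as a full gradient. Liu, Wang, Li and So [6] therefore use the last observed norm of each component, and mix the resulting distribution with the uniform one. Their main result [6, Theorem 1] says that this method, SGD-AIS, has strictly smaller variance than uniform sampling when the stepsizes are small.

The difficulty is that the stored norms are out of date, and they enter the variance through denominators, after normalization. In this paper, we remove those denominators before making any error estimate. We split each current norm into a multiple of the stored norm and a remainder. The first part is assigned to the reweighted component of the mixture, and the second to the uniform component. What is left is a quadratic polynomial whose average can be read off. No auxiliary distribution is introduced, and no perturbation estimate for probabilities, their reciprocals or their normalizing constant is needed.

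### A. Related Works

Importance sampling for SGD with a fixed distribution is studied in [7], [11]. The theorem proved here is due to Liu et al. [6], who describe their proof as a construction of an auxiliary distribution and its variance. That proof is in their supplementary materials, which we were unable to consult, so our comparison rests on this description. We know of no other proof. Our estimate (11) of the error in the stored norms is routine, and its constant is already visible in the statement in [6].

El Hanchi and Stephens also sample according to stored norms, using a distribution optimized over a restricted simplex. In [1], they bound the regret by a three-term decomposition through a surrogate cost. In [2, Lemma 4], they bound the second moment in terms of squared errors in the stored gradients, with four free parameters. The later version with Maddison [3] uses a mixture of the kind considered here. These works aim at regret and convergence guarantees. Papini et al. [9] bound the variance saved by a mixture in terms of a Kullback–Leibler divergence from the optimal distribution.

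Our main tool is classical in Monte Carlo integration, where mixing with the nominal distribution is called defensive sampling [5]. Dividing an integrand among the components of a mixture goes back to Veach and Guibas [10]. Owen and Zhou [8] subtract multiples of the component densities as control variates. He and Owen [4] use the joint convexity of $x^2/u$, which is equivalent to the form of Cauchy–Schwarz used below. Our contribution is the particular split in Lemma 1 and the short proof that results.

## II. Adaptive Importance Sampling

For $x\in\mathbb R^n$, denote the mean and the standard deviation of its entries by

$$\langle x\rangle:=\frac1n\sum_{i=1}^n x_i,\qquad s(x):=\big\langle (x-\langle x\rangle)^2\big\rangle^{1/2},$$

where operations on vectors are entrywise. Then

$$s(x)^2=\langle x^2\rangle-\langle x\rangle^2=\frac1{2n^2}\sum_{i,j}(x_i-x_j)^2 .$$

The function $s$ is a seminorm, and $s(x)\le\max_i|x_i-c|$ for every $c\in\mathbb R$.

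### A. SGD-AIS

The algorithm of [6] takes stepsizes $0<\eta_k\le\eta$ and weights $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,1)$. It starts from a point $\mathbf w_1$ and the table $\pi=(1,\dots,1)$. Iteration $k=1,2,\dots$ consists of three steps.

1. With $\alpha=\alpha_k$, draw $i_k\in[n]:=\{1,\dots,n\}$ from the distribution $\boldsymbol p$ given by
$$np_i=\alpha\frac{\pi_i}{\langle\pi\rangle}+1-\alpha.\tag{2}$$
2. Store $\pi_{i_k}=\|\nabla f_{i_k}(\mathbf w_k)\|_2$.
3. Set $\mathbf w_{k+1}=\mathbf w_k-\eta_k\nabla f_{i_k}(\mathbf w_k)/(np_{i_k})$.

If $\pi=0$, we take $\boldsymbol p$ to be the uniform distribution $\mathcal U$. In every case $np_i\ge1-\overline\alpha$.

### B. Variance of the Stochastic Gradient

Let $a(\mathbf w)$ be the vector with entries $\|\nabla f_i(\mathbf w)\|_2$. For a random vector $X$, write $\operatorname{Var}[X]=\mathbb E\|X\|_2^2-\|\mathbb EX\|_2^2$. The uniform and the reweighted stochastic gradients both have mean $\nabla F(\mathbf w)$. Hence, with $a=a(\mathbf w)$, the variance saved by sampling from $\boldsymbol p$ is

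$$\Delta:=\operatorname{Var}_{i\sim\mathcal U}[\nabla f_i(\mathbf w)]-\operatorname{Var}_{i\sim\boldsymbol p}\left[\frac{\nabla f_i(\mathbf w)}{np_i}\right]=\left\langle a^2-\frac{a^2}{n\boldsymbol p}\right\rangle.\tag{3}$$

Here $\mathbf w$ and $\boldsymbol p$ are held fixed, and only the index $i$ is random.

## III. Variance Analysis

We work under the three assumptions of [6].

**Assumption 1.** *The iterates lie in a compact set $\Omega\subseteq\mathbb R^d$.*

Put $G:=\max_{\mathbf w\in\Omega}\max_i\|\nabla f_i(\mathbf w)\|_2$. We suppose $G>0$, since otherwise both variances vanish. Throughout, $L$ is a common Lipschitz constant of the gradients $\nabla f_i$ on $\Omega$. The statement of [6, Theorem 1] leaves the meaning of $L$ implicit, and Section IV-D shows that smoothness of $F$ alone would not suffice.

**Assumption 2.** *There are $\delta,\rho>0$ such that, for all $\mathbf w\in\Omega$,*

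$$\langle a(\mathbf w)\rangle\ge\delta G\qquad\text{and}\qquad s(a(\mathbf w))^2\ge\rho G^2.\tag{4}$$

The entries of $a(\mathbf w)$ lie in $[0,G]$, and so within $G/2$ of $G/2$. Therefore $\delta\le1$ and $\sqrt\rho\le1/2$.

**Assumption 3.** *There is an integer $N\ge n$ such that, for every $k>N$, each index in $[n]$ occurs among $i_{k-N},\dots,i_{k-1}$.*

The results below are deterministic statements about any run that satisfies these assumptions. At iteration $k$, they use Assumption 3 only for that $k$.

### A. Upper Bound on the Variance

We first state the main theorem. All proofs are given in Section IV.

**Theorem 1** (Liu, Wang, Li and So [6]). *Let Assumptions 1–3 hold. Let $\mathbf w=\mathbf w_k$ with $k>N$, and let $\boldsymbol p$ be the distribution (2) at iteration $k$. If*

$$0<\eta<\frac{(1-\overline\alpha)^3\underline\alpha\delta\rho}{(1-\overline\alpha)^2\underline\alpha NL\rho+\overline\alpha NL},\tag{5}$$

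*then*

$$\operatorname{Var}_{i\sim\boldsymbol p}\left[\frac1{np_i}\nabla f_i(\mathbf w)\right]\le\operatorname{Var}_{i\sim\mathcal U}[\nabla f_i(\mathbf w)]-\gamma G^2,\tag{6}$$

*where*

$$\gamma=\underline\alpha\rho-\frac{\overline\alpha L\eta N}{(1-\overline\alpha)^3\delta-(1-\overline\alpha)^2L\eta N}\in(0,1).\tag{7}$$

The proof rests on the following inequality, which holds however inaccurate the table is.

**Lemma 1.** *Let $a,\pi\in[0,\infty)^n$ and $\alpha\in(0,1)$, and define $\boldsymbol p$ by (2). Then*

$$\left\langle a^2-\frac{a^2}{n\boldsymbol p}\right\rangle\ \ge\ \alpha\,s(\pi)^2-\frac{\alpha}{1-\alpha}\big\langle(a-\pi)^2\big\rangle.\tag{8}$$

The first term on the right is the benefit of reweighting, and the second is the price of using old information.

### B. Larger Stepsizes

The same proof gives a guarantee that does not involve $\delta$.

**Theorem 2.** *In Theorem 1, drop the first inequality of (4) and replace (5) by*

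$$0<\eta\le\frac{(1-\overline\alpha)^{3/2}\sqrt\rho}{4NL}.\tag{9}$$

*Then (6) holds with $\gamma=\underline\alpha\rho/2$.*

The admissible stepsize thus scales with $\sqrt\rho$ rather than with $\delta\rho$.

## IV. Proofs

### A. Proof of Lemma 1

If $\pi=0$, the left side of (8) is zero and the right side is nonpositive. Otherwise, apply the Cauchy–Schwarz inequality

$$\frac{(x+y)^2}{u+v}\le\frac{x^2}{u}+\frac{y^2}{v}\qquad(u,v>0)$$

with $x=\alpha\pi_i$, $y=a_i-\alpha\pi_i$, $u=\alpha\pi_i/\langle\pi\rangle$ and $v=1-\alpha$. This gives

$$\begin{aligned}\frac{a_i^2}{np_i}&\le\alpha\langle\pi\rangle\pi_i+\frac{(a_i-\alpha\pi_i)^2}{1-\alpha}\\&=a_i^2-\alpha\big(\pi_i^2-\langle\pi\rangle\pi_i\big)+\frac{\alpha}{1-\alpha}(a_i-\pi_i)^2.\end{aligned}\tag{10}$$

For an index with $\pi_i=0$, (10) holds with equality. Averaging over $i$ gives (8). ∎

### B. Proof of Theorem 1

Let $a=a(\mathbf w_k)$ and $\alpha=\alpha_k$, let $\pi$ be the table at the start of iteration $k$, and put $\varepsilon:=L\eta N/(1-\overline\alpha)$.

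Each step of the algorithm has length at most $\eta G/(1-\overline\alpha)$. By Assumption 3, each $\pi_i$ equals $\|\nabla f_i(\mathbf w_\tau)\|_2$ for some $\tau$ with $k-N\le\tau<k$. Hence

$$|a_i-\pi_i|\le L\|\mathbf w_k-\mathbf w_\tau\|_2\le\varepsilon G.\tag{11}$$

The triangle inequality gives $s(\pi)\ge s(a)-s(a-\pi)\ge(\sqrt\rho-\varepsilon)G$. Writing $t_+=\max\{t,0\}$, we obtain from (3) and Lemma 1 that

$$\frac{\Delta}{G^2}\ge\alpha\left[(\sqrt\rho-\varepsilon)_+^2-\frac{\varepsilon^2}{1-\alpha}\right].\tag{12}$$

It remains to compare constants. In terms of $\varepsilon$, condition (5) and definition (7) read

$$0<\overline\alpha\varepsilon<(1-\overline\alpha)^2\underline\alpha\rho\,(\delta-\varepsilon),\qquad\gamma=\underline\alpha\rho-\frac{\overline\alpha\varepsilon}{(1-\overline\alpha)^2(\delta-\varepsilon)}.$$

Thus $\varepsilon<\delta$ and $0<\gamma<\underline\alpha\rho<1$. Since $(\sqrt\rho-\varepsilon)_+^2\ge\rho-2\varepsilon\sqrt\rho\ge\rho-\varepsilon$, inequality (12) yields

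$$\frac{\Delta}{G^2}\ge\underline\alpha\rho-\frac{\overline\alpha\varepsilon(1+\varepsilon)}{1-\overline\alpha}\ge\gamma.$$

The last step holds because $(1+\varepsilon)(1-\overline\alpha)(\delta-\varepsilon)\le(1+\varepsilon)(1-\varepsilon)\le1$. ∎

### C. Proof of Theorem 2

The derivation of (12) used neither $\delta$ nor (5). Condition (9) says that $\varepsilon\le\frac14\sqrt{(1-\overline\alpha)\rho}$. The bracket in (12) is therefore at least $\frac9{16}\rho-\frac1{16}\rho=\rho/2$. ∎

### D. The Role of the Lipschitz Constant

The following example is not needed for the proofs. It shows that $L$ in Theorem 1 cannot be read as a Lipschitz constant of $\nabla F$ only.

Take $d=1$, $n=N=3$ and $h(w)=\min\{1,w_+\}$, and let $(f_1',f_2',f_3')=(1-h,\,h,\,-1)$. Use $\alpha_k=1/2$, $\eta_1=\eta_2=1$, $\eta_3=3$, and $\eta_k=2^{-k}$ for $k\ge4$. Consider the run from $w_1=0$ in which the indices $2,1,3$ repeat cyclically.

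The iterates are bounded, and Assumptions 1–3 hold with $G=1$, $\delta=2/3$ and $\rho=1/18$. The function $F$ is constant, so it is $L$-smooth for an $L>0$ small enough to satisfy (5). However, $w_4=8/5$, and at that point $a=(0,1,1)$, $\pi=(1,0,1)$ and $n\boldsymbol p=(5/4,1/2,5/4)$. Hence $\Delta=2/3-14/15<0$.

## V. Conclusion

We have proved the variance reduction theorem for SGD-AIS, with its original stepsize range and constant, from the pointwise inequality (10) and the triangle inequality. The proof passes through the stronger bound (12), which holds for every stepsize and does not depend on $\delta$. Lemma 1 makes no reference to how the table was produced, so it applies to any method that mixes approximate gradient norms with uniform sampling.
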